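\documentclass[12pt]{article}
\usepackage[centertags]{amsmath}
\usepackage{amsfonts,amssymb,amsthm}

\def\D{{\mathcal D}}
\def\E{{\mathcal E}}
\def\R{{\mathbb R}}
\def\ff{\varphi}
\def\la{\lambda}
\def\be{{\mathbf e}}
\def\sp{\operatorname{span}}
\def\supp{\operatorname{supp}}
\def\sign{\operatorname{sign}}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Corollary}{Corollary}[section]
\numberwithin{equation}{section}

\begin{document}
\title{Chebyshev Greedy Algorithm in convex optimization and the null space property}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Lebesgue-type inequalities for the Weak Chebyshev Greedy Algorithm are known under several sufficient conditions on the dictionary. We find a necessary and sufficient condition in the setting of convex optimization. The algorithm robustly recovers $K$-sparse minimizers of all well conditioned objectives in $O(K)$ iterations if and only if the dictionary has the robust null space property of $\ell_1$ minimization with every constant. This follows from two-sided bounds on the number of iterations, valid for each infinite dictionary that satisfies the Nikol'skii inequality.
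\end{abstract}

\section{Introduction}

This paper is about greedy algorithms that look for a sparse approximate minimizer of a convex function $E$ on a Banach space. Temlyakov \cite{Tco} proposed to compare their error with the best sparse approximation of the point of minimum. He obtained a bound of this type under an incoherence condition, and pointed out that some condition on the dictionary is unavoidable. Our aim is to find the right condition and the right number of iterations.

Let $X$ be a real Banach space such that for some $1<q\le2$ and $L\ge1$
\begin{equation}\label{sm}
\|u+v\|^q+\|u-v\|^q\le 2\|u\|^q+2L\|v\|^q,\qquad u,v\in X.
\end{equation}
These are the uniformly smooth spaces of power type $q$. They include $L_s$, $1<s<\infty$, with $q=\min(s,2)$. Put $p:=q/(q-1)$.

A dictionary $\D=\{g_i\}$ is a countably infinite system of unit vectors with dense span. We write $\D^\pm:=\{\pm g_i\}$ and $\|F\|_\D:=\sup_i|F(g_i)|$ for $F\in X^*$. All coefficient sequences $y$ are finitely supported, $y_T$ is the restriction of $y$ to $T$, and
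$$
\Psi y:=\sum_i y_ig_i.
$$
The set of elements $\Psi y$ with $|\supp y|\le K$ is denoted by $\Sigma_K$, and $\sigma_K(f,\D)$ is the distance from $f$ to $\Sigma_K$.

The following algorithm comes from \cite{Tco1}.

{\bf Weak Chebyshev Greedy Algorithm (WCGA(co)).} Fix $t\in(0,1]$ and start from $G_0:=0$. Iteration $m\ge1$ has two steps.

(1) Select any $\ff_m\in\D^\pm$ with $-E'(G_{m-1})(\ff_m)\ge t\|E'(G_{m-1})\|_\D$.

(2) Let $G_m$ minimize $E$ on $\Phi_m:=\sp\{\ff_1,\dots,\ff_m\}$.

{\bf $E$-Greedy Chebyshev Algorithm (EGCA(co)).} In this variant (see \cite{SSZ}, \cite{Tco}) step (1) selects an element $g\in\D$ that minimizes $\inf_cE(G_{m-1}+cg)$.

We consider convex Fr\'echet differentiable functions $E$ with a point of minimum $f_0$. For $q=2$ the following two assumptions are global versions of those in \cite{Tco}.

{\bf E1. Smoothness.} For all $u\ge0$
$$
\rho(E,u):=\frac12\sup_{x\in X,\,\|v\|=1}\big(E(x+uv)+E(x-uv)-2E(x)\big)\le\gamma u^q.
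$$

{\bf E2. Growth.} For all $x\in X$ we have $E(x)-E(f_0)\ge\beta\|x-f_0\|^q$.

For $\kappa\ge L$ let $\E(\kappa)$ be the class of functions that satisfy {\bf E1} and {\bf E2} with condition number $\gamma/\beta\le\kappa$. It contains the functions $\|x-f_0\|^q$. The condition on the dictionary in \cite{Tco} is the following one.

{\bf A. $\ell_1$ incoherence.} We have $\|y_T\|_1\le V|T|^r\|\Psi y\|$ whenever $|T|\le K$ and $|\supp y|\le S$.

\begin{Theorem}[\cite{Tco}]\label{T0} Assume {\bf E1} and {\bf E2} with $q=2$, and assume {\bf A}. If $\sigma_K(f_0,\D)<\epsilon$ and $K+m\le S$, then for the WCGA(co) the error $E(G_m)-E(f_0)$ is at most
$$
\max\left((E(0)-E(f_0))\exp\Big(-\frac{\beta t^2m}{64\gamma V^2K^{2r}}\Big),\frac{8\gamma^2\epsilon^2}{\beta}\right)+2\gamma\epsilon^2.
$$
\end{Theorem}

Lebesgue-type inequalities under the restricted isometry property, or under {\bf A} and related conditions, were proved in \cite{Z}, \cite{LT}, \cite{T14}, \cite{DGHKT}, \cite{G}. Lower bounds on the number of iterations are known for particular dictionaries (see \cite{DGHKT}, \cite{G}, \cite{SGJN}). Tropp's condition \cite{Tr} describes when the Orthogonal Matching Pursuit never selects a wrong element. In $\R^d$ sparsity $O(\kappa K)$ is attained by a thresholding algorithm of Axiotis and Sviridenko \cite{AS}, and conditionally no efficient algorithm has a smaller power of $\kappa$ \cite{LMW}. We do not know of an earlier characterization of the dictionaries for which $O(K)$ greedy iterations suffice.

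Let $N(K,\kappa,t)$ be the least $m$ (possibly $\infty$) such that for every $E\in\E(\kappa)$ every run of $m$ iterations of the WCGA(co) gives
\begin{equation}\label{Leb}
E(G_m)-E(f_0)\le2\inf_{f\in\Sigma_K}\big(E(f)-E(f_0)\big).
\end{equation}
The right side does not exceed $4\rho(E,\sigma_K(f_0,\D))$, so this is an inequality of the kind sought in \cite{Tco}. If $f_0\in\Sigma_K$, it says that $G_m=f_0$.

For $\theta\ge0$ let $\tau_K(\theta)$ be the least $\tau$ (possibly $\infty$) such that
\begin{equation}\label{nsp}
\|y_T\|_1\le\theta\|y_{T^c}\|_1+\tau\|\Psi y\|\qquad\text{for all $y$ and all $|T|\le K$}.
\end{equation}
For $\theta<1$ this is the {\it robust null space property}, the standard criterion for stability and robustness of $\ell_1$ minimization (see \cite{FR}, Section 4.3). It is a close relative of the compatibility condition for the Lasso \cite{GB}. Condition {\bf A} with no restriction on $K$ and $S$ means that $\tau_K(0)\le VK^r$ for all $K$. We use the following assumption from \cite{LT}, \cite{T14}, which is weaker than {\bf A} with $r=1/p$.

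{\bf A1. Nikol'skii inequality.} We have $\|y\|_1\le V_0|\supp y|^{1/p}\|\Psi y\|$ for all $y$.

We check in Section 2 that {\bf A1} is equivalent to the existence of $\theta_0>0$ and $V$ such that
\begin{equation}\label{N}
\tau_K(\theta_0)\le VK^{1/p},\qquad K=1,2,\dots.
\end{equation}
The number $\theta_0$ may be large. Here is our main result.

\begin{Theorem}\label{T1} Let $\D$ satisfy (\ref{N}) and let $t\in(0,1]$. There are positive constants $c$ and $C$, depending only on $q$, $L$, $\theta_0$, $V$, $t$, such that for $K\ge1$ and $\kappa\ge L$
\begin{equation}\label{up}
N(K,\kappa,t)\le C\kappa^{p-1}\tau_K(c\kappa^{-1/q})^p.
\end{equation}
If $t\theta_0<1$, $K\ge3$ and $\kappa\ge C$, then
\begin{equation}\label{low}
N(K,\kappa,t)\ge c\kappa^{p-1}\tau_K(C\kappa^{-1/q})^p.
\end{equation}
The lower bound holds already for the class of $E\in\E(\kappa)$ with $f_0\in\Sigma_K$. The upper bound with $t=1$ also holds for the EGCA(co).
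\end{Theorem}

Thus in a Hilbert space the number of iterations is $\kappa\,\tau_K(\kappa^{-1/2})^2$, up to constant factors inside and outside $\tau_K$. If $\theta_0<1$, the lower bound covers the exact greedy selection $t=1$. Since it concerns exact recovery, it is not affected if the factor $2$ in (\ref{Leb}) is increased. Theorem \ref{T1} leads to the following characterization, in which {\bf A1} is not assumed.

\begin{Theorem}\label{T2} For a linearly independent dictionary $\D$ the following are equivalent.

{\rm (i)} For every $\theta>0$ we have $\sup_KK^{-1/p}\tau_K(\theta)<\infty$.

{\rm (ii)} $\D$ satisfies {\bf A1}, and $\sup_KN(K,\kappa,t)/K<\infty$ for all $\kappa$ and $t$.

{\rm (iii)} For all $\kappa$ and $t$ there are integers $C_1$, $C_2$ such that for every $E\in\E(\kappa)$, every run of the WCGA(co) and every $K$ the coefficients $\hat x$ of $G_{C_1K}$ satisfy
$$
\|\hat x-x\|_1\le C_2K^{1/p}\|f_0-\Psi x\|\qquad\text{whenever }|\supp x|\le K.
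$$
If $\D$ contains a weakly null sequence, they are also equivalent to the following.

{\rm (iv)} For all $\kappa$ and $t$ there is an integer $C_1$ such that $N(K,\kappa,t)\le C_1K$ for all $K$ and for every subsystem of $\D$, finite or infinite, regarded as a dictionary in its closed span.
\end{Theorem}

Every normalized Schauder basis of $X$ and every infinite frame in a Hilbert space is weakly null. The next statement describes the place of condition {\bf A}. Its second part shows that the order $\kappa K^{2r}$ in Theorem \ref{T0} is sharp for every unconditional basis with $\tau_K(0)\asymp K^r$.

\begin{Corollary}\label{C1} {\rm (a)} Let $\D$ satisfy {\bf A1}. Then $\sup_KK^{-1/p}\tau_K(0)<\infty$ if and only if for every $t$ we have $N(K,\kappa,t)\le C(t)\kappa^{p-1}K$ for all $K$ and $\kappa$.

{\rm (b)} For every unconditional basis $\D$ and every $t\in(0,1]$ we have $N(K,\kappa,t)\asymp\kappa^{p-1}\tau_K(0)^p$ for all $K$ and all sufficiently large $\kappa$.
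\end{Corollary}

Let us apply Theorem \ref{T1} to two dictionaries in a Hilbert space with an orthonormal basis $\{\be_i\}$.

{\bf Example 1.} Add to $\{\be_i\}_{i\ge1}$ the unit vector $g_0=c_\alpha\sum_ii^{-\alpha}\be_i$, where $1/2<\alpha<1$. Bernstein inequalities for frames of this kind were studied in \cite{GN}. This frame is redundant and $\tau_1(0)=\infty$, so {\bf A} cannot hold with $V$ independent of $S$. Nevertheless, for every $t$, for $K\ge3$ and for large $\kappa$
$$
N(K,\kappa,t)\asymp K\kappa^{1/(2-2\alpha)}.
$$
Hence the Lebesgue-type inequality holds after $O(K)$ iterations for all $K$, and every power of $\kappa$ greater than one occurs.

{\bf Example 2.} Let $g_0=\be_0$ and $g_i=\eta\be_0+(1-\eta^2)^{1/2}\be_i$, $i\ge1$, where $0<\eta\le1/2$. This dictionary satisfies {\bf A1}. With absolute constants we have $N(K,\kappa,1)\le C\kappa K$ if $\kappa\le c\eta^{-2}$, and $N(3,\kappa,1)=\infty$ if $\kappa\ge C\eta^{-2}$.

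The functions built for (\ref{low}) satisfy {\bf E1} and {\bf E2} but need not be quadratic. So we make no claim of necessity for the single objective $\|x-f_0\|^q$. We also do not know whether {\bf A1} can be omitted from (ii).

\section{Proofs}

Let $\epsilon_j$ be independent random signs. Induction on (\ref{sm}) gives
\begin{equation}\label{type}
{\mathbb E}\Big\|\sum_j\epsilon_jv_j\Big\|^q\le L\sum_j\|v_j\|^q.
\end{equation}
Applying this to $K$ elements of $\D$ we see that for every $\theta$
\begin{equation}\label{triv}
\tau_K(\theta)^p\ge L^{1-p}K.
\end{equation}

We recall Maurey's empirical method (see \cite{P}). Given $y\neq0$, consider the random sequence that, with probability $|y_i|/\|y\|_1$, has the single nonzero entry $\|y\|_1\sign y_i$ at place $i$. Let $y'$ be the mean of $S$ independent copies of it ($y'=0$ if $y=0$). Symmetrization together with (\ref{type}), and a computation of variance, give for $w\in X^*$
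\begin{equation}\label{Mau}
{\mathbb E}\|\Psi(y-y')\|\le\frac{2L^{1/q}\|y\|_1}{S^{1/p}},\qquad
{\mathbb E}|w(\Psi(y-y'))|\le\frac{\|w\|_\D\|y\|_1}{S^{1/2}}.
\end{equation}
Assume {\bf A1} and let $|T|\le K$. Replacing $y_{T^c}$ by such a mean with $S=K$ we get
$$
\|y_T\|_1\le V_0(2K)^{1/p}\big(\|\Psi y\|+2L^{1/q}K^{-1/p}\|y_{T^c}\|_1\big),
$$
which is (\ref{N}). Conversely, (\ref{N}) with $T=\supp y$ gives {\bf A1}.

Fix $\theta_0\ge0$. For finite index sets $I\subset U$ let $\Gamma(I,U)$ be the least $\Gamma\ge0$ such that
$$
\|y_I\|_1\le\theta_0\|y_{U^c}\|_1+\Gamma\|\Psi y\|\qquad\text{for all }y.
$$
It is nondecreasing in $I$ and in $U$, and it is at least $1$ if $I\ne\emptyset$. Under (\ref{N})
\begin{equation}\label{G1}
\Gamma(I,U)\le V|U|^{1/p}.
\end{equation}
Estimating $\|y_{U\setminus T}\|_1$ in (\ref{nsp}) by means of (\ref{N}) we also obtain
\begin{equation}\label{G2}
\Gamma(T,U)\le\tau_K(\theta)+\theta V|U|^{1/p}\qquad\text{if }|T|\le K,\quad\theta\le\frac{\theta_0}{1+\theta_0}.
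\end{equation}

\begin{Lemma}\label{L1} If $I_1,I_2,\dots$ are disjoint subsets of $I\subset U$, then
$$
\sum_j\Gamma(I_j,U)^p\le L^{p-1}\Gamma(I,U)^p.
$$
\end{Lemma}
\begin{proof} We may assume that $\Gamma(I,U)<\infty$ and that the $I_j$ are nonempty. For $0<\la_j<\Gamma(I_j,U)$ take $y^j$ with
$$
\|y^j_{I_j}\|_1>\theta_0\|y^j_{U^c}\|_1+\la_j\|\Psi y^j\|.
$$
Since $\Gamma(I_j,U)$ is finite, $\Psi y^j\ne0$, and we normalize by $\|\Psi y^j\|=\la_j^{p-1}$. For $y=\sum_j\epsilon_jy^j$ we have ${\mathbb E}|y_i|\ge|y^j_i|$ for all $i$, $j$. Hence by (\ref{type})
$$
\sum_j\la_j^p+\theta_0\sum_j\|y^j_{U^c}\|_1\le{\mathbb E}\|y_I\|_1
\le\theta_0\sum_j\|y^j_{U^c}\|_1+\Gamma(I,U)\Big(L\sum_j\la_j^p\Big)^{1/q}.
$$
Thus $\sum_j\la_j^p\le L^{p-1}\Gamma(I,U)^p$.
\end{proof}

\begin{Lemma}\label{L2} Let $\Gamma(I,U)<\infty$. For any signs $\epsilon_i$, $i\in I$, there is $h\in X^*$ with $\|h\|\le\Gamma(I,U)$ such that $h(g_i)=\epsilon_i$ on $I$, $h(g_i)=0$ on $U\setminus I$, and $|h(g_i)|\le\theta_0$ off $U$.
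\end{Lemma}
\begin{proof} The functional $(\Psi y,y_{U^c})\mapsto\sum_{i\in I}\epsilon_iy_i$ is well defined on a subspace of $X\times\ell_1(U^c)$, where it is dominated by the seminorm $\Gamma(I,U)\|\cdot\|+\theta_0\|\cdot\|_1$. Extend it by the Hahn--Banach theorem and restrict the extension to $X\times\{0\}$.
\end{proof}

The next lemma starts from the one-step estimate of \cite{SSZ} and \cite{Tco}. It charges each halving of the error to the part of the support found at that stage or later, and adds up the charges by Lemma \ref{L1}.

\begin{Lemma}\label{L3} Let $E\in\E(\kappa)$, $f=\Psi x$ and $T=\supp x$. Let $U$ consist of $T$ and the indices selected in $m\ge1$ iterations of the WCGA(co). If $E(G_m)-E(f_0)>2(E(f)-E(f_0))$, then
$$
m\le C(q,L)t^{-p}\kappa^{p-1}\Gamma(T,U)^p.
$$
The same holds with $t=1$ for the EGCA(co).
\end{Lemma}
\begin{proof} Put $\Delta_n:=E(G_n)-E(f)$. This sequence is nonincreasing, and $\Delta_n>E(f)-E(f_0)\ge0$ for $n\le m$. So {\bf E2}, applied to $G_n$ and to $f$, gives
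\begin{equation}\label{dist}
\|f-G_n\|\le3(\Delta_n/\beta)^{1/q},\qquad n\le m.
\end{equation}
Let $T_n$ be the set of indices from $T$ not selected in the first $n$ iterations. The functional $F_n:=-E'(G_n)$ vanishes on $\Phi_n$. By convexity
$$
\Delta_n\le F_n(f-G_n)=F_n(\Psi x_{T_n})\le\|F_n\|_\D\|x_{T_n}\|_1.
$$
Convexity and {\bf E1} imply $E(G_n+\la g)\le E(G_n)-\la F_n(g)+2\gamma\la^q$ for $g\in\D^\pm$ and $\la\ge0$. With $4\gamma\la^{q-1}=t\|F_n\|_\D$ we get for both algorithms
\begin{equation}\label{step}
\Delta_n-\Delta_{n+1}\ge\tfrac12(4\gamma)^{1-p}\big(t\Delta_n/\|x_{T_n}\|_1\big)^p.
\end{equation}

Define $0=n_0<\dots<n_J=m$ by letting $n_{j+1}$ be the first $n\le m$ with $\Delta_n\le\Delta_{n_j}/2$, or $m$ if there is none. Summing (\ref{step}) over $n_j\le n<n_{j+1}$ we find
\begin{equation}\label{stage}
n_{j+1}-n_j\le C(q)t^{-p}\gamma^{p-1}\big(\Delta_{n_j}^{-1/q}\|x_{T_{n_j}}\|_1\big)^p.
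\end{equation}
Put $I_j:=T_{n_j}\setminus T_{n_{j+1}}$ for $j<J-1$, $I_{J-1}:=T_{n_{J-1}}$, and $\la_j:=\Delta_{n_j}^{-1/q}\|x_{I_j}\|_1$. Then
$$
\Delta_{n_j}^{-1/q}\|x_{T_{n_j}}\|_1\le\sum_{l=j}^{J-1}2^{-(l-j)/q}\la_l.
$$
Young's convolution inequality and (\ref{stage}) give $m\le C(q)t^{-p}\gamma^{p-1}\sum_j\la_j^p$. The element $f-G_{n_j}$ has a coefficient sequence that is supported in $U$ and agrees with $x$ on $I_j$. By (\ref{dist}) this implies $\la_j\le3\beta^{-1/q}\Gamma(I_j,U)$. It remains to apply Lemma \ref{L1}.
\end{proof}

{\it Proof of Theorem \ref{T1}.} In this proof $C$ and $c$ depend only on $q$, $L$, $\theta_0$, $V$, $t$. Suppose that (\ref{Leb}) fails after $m$ iterations. Take $\theta=c\kappa^{-1/q}$ with $c$ small. Lemma \ref{L3} and (\ref{G2}) give
$$
m\le C\kappa^{p-1}\big(\tau_K(\theta)^p+\theta^p(K+m)\big)\le C\kappa^{p-1}\tau_K(\theta)^p+(K+m)/2.
$$
Together with (\ref{triv}) this proves (\ref{up}). The same argument, with $\Gamma$ and $\tau_K$ still computed for $\D$, applies to every subsystem of $\D$.

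For the lower bound we prescribe a run of the algorithm and then fit a function to it. This way of producing worst cases is familiar in the study of first-order methods \cite{THG}. The convex envelope formula in the next lemma is that of Azagra, Le Gruyer and Mudarra \cite{ALM}.

\begin{Lemma}\label{L4} Let $f_0\in X$, $\ff_1,\dots,\ff_m\in\D^\pm$ and $e_0>\dots>e_m>0$. For $0\le n\le m$ let $G_n\in\Phi_n:=\sp\{\ff_1,\dots,\ff_n\}$, and let $F_n\in X^*$ vanish on $\Phi_n$. Put $(G_{m+1},F_{m+1},e_{m+1}):=(f_0,0,0)$. Assume that
\begin{equation}\label{I0}
F_n(\ff_{n+1})\ge t\|F_n\|_\D,\qquad n<m,
\end{equation}
and that for $0\le n<n'\le m+1$
\begin{align}
\|F_n-F_{n'}\|^p&\le\mu_1(e_n-e_{n'}),\label{I1}\\
\|G_n-f_0\|^q&\le\mu_2e_n,\label{I2}\\
F_n(G_{n'})&\ge2(e_n-e_{n'}).\label{I3}
\end{align}
Let $\kappa:=2L\max(p,q\mu_1^{q-1}\mu_2)$. Then there is $E\in\E(\kappa)$ with point of minimum $f_0$ such that $(\ff_n,G_n)_{n\le m}$ is a run of the WCGA(co) and $E(G_m)>E(f_0)$.
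\end{Lemma}
\begin{proof} Put $\mu:=\mu_1^{q-1}$ and, for $n\le m+1$,
$$
\Lambda_n(x):=e_n-F_n(x),\qquad\Pi_n(x):=\Lambda_n(x)+\mu\|x-G_n\|^q.
$$
For all $n$ and $n'$
$$
e_n-\Lambda_{n'}(G_n)\ge|e_n-e_{n'}|\ge\|F_n-F_{n'}\|^p/\mu_1.
$$
The first inequality follows from $F_{n'}(G_n)=0$ if $n\le n'$, and from (\ref{I3}) if $n>n'$. Using $ab\le a^p/(p\mu_1)+\mu b^q/q$ we deduce
$$
\Pi_n\ge\Lambda_{n'},\qquad\Pi_n(x)\ge e_n/q+\mu\|x-G_n\|^q/p.
$$
The second bound and (\ref{I2}) give $\Pi_n(x)\ge\beta\|x-f_0\|^q$ with $\beta^{-1}=2\max(p/\mu,q\mu_2)$.

Let $E(x)$ be the infimum of $\sum_i\la_i\Pi_{n_i}(x_i)$ over all indices $n_i$ and all finite convex combinations $x=\sum_i\la_ix_i$. Then $E$ is convex, $\Lambda_n\le E\le\Pi_n$, $E(f_0)=0$, and $E(x)\ge\beta\|x-f_0\|^q$. Shifting all the $x_i$ by $\pm v$ and using (\ref{sm}) we obtain {\bf E1} with $\gamma=\mu L$. The function $E$ is locally bounded, hence continuous, and so {\bf E1} implies that it is Fr\'echet differentiable. Finally, $\Lambda_n\le E\le\Pi_n$ shows that $E(G_n)=e_n$ and $E'(G_n)=-F_n$, and that $G_n$ minimizes $E$ on $\Phi_n$.
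\end{proof}

Assume now that $t\theta_0<1$, and put
$$
\theta_1:=(\theta_0+1/t)/2,\qquad V_1^p:=21L^{p-1}V^p.
$$
The next lemma supplies auxiliary elements on which the algorithm will spend its time. Part (a) uses the exhaustion argument known from Nikishin's factorization theorem.

\begin{Lemma}\label{L5} For every finite index set $Y$ and every integer $R\ge1$ there are distinct indices $a_1,b_1,\dots,a_R,b_R$ outside $Y$ with the following properties, where $Q_k:=\{a_i,b_i:i\le k\}$ and $d_i:=g_{a_i}-g_{b_i}$.

{\rm (a)} $\Gamma(I,Y\cup Q_R)\le V_1|I|^{1/p}$ for all $I\subset Q_R$.

{\rm (b)} $\|\sum_{k<i\le k'}d_i\|^q\le9L(k'-k)$ for $0\le k<k'\le R$.

{\rm (c)} Let $\emptyset\ne I\subset Y'\subset Y$, $k\le R$, $U=Y'\cup Q_k$, and let signs $\epsilon_i$, $i\in I$, be given. There is $h\in X^*$ with $\|h\|\le2\Gamma(I,U)$ such that $h(g_i)=\epsilon_i$ on $I$, $h(g_i)=0$ on $U\setminus I$, $|h(g_i)|\le\theta_1$ off $U$, and $h(d_i)=0$ for all $i\le R$.
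\end{Lemma}
\begin{proof} Take a large finite index set $\Omega$ disjoint from $Y$, with $|\Omega|\ge|Y|$. Choose a maximal family of disjoint sets $I\subset\Omega$ with $\Gamma(I,Y\cup\Omega)>V_1|I|^{1/p}$. By Lemma \ref{L1} and (\ref{G1}) their union has at most $2|\Omega|/21$ elements. We take all the $a_i$, $b_i$ from the rest of $\Omega$. Then (a) follows from maximality.

Fix a small $\eta>0$. We choose the pairs one by one and keep a growing list of functionals. When $Q_k$ is known, we add to the list one functional from Lemma \ref{L2} for each choice of $I$, $Y'$ and signs in (c), with $U=Y'\cup Q_k$. We also add norming functionals of the sums $\sum_{l<i\le k}d_i$, $l<k$. The list never has more than $(R+1)(4^{|Y|}+R)$ members, and each is bounded by $1+\theta_0$ on $\D$. So if $\Omega$ is large enough, the pigeonhole principle gives unused indices $a_{k+1}$, $b_{k+1}$ with $|h(d_{k+1})|\le\eta$ for all $h$ in the list.

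If $h$ is a norming functional of $u$, then $\|u-d\|^q\ge\|u\|^q-q\|u\|^{q-1}h(d)$. Hence by (\ref{sm})
$$
\|u+d\|^q\le\|u\|^q+q\|u\|^{q-1}h(d)+2L\|d\|^q.
$$
For $\eta\le1/(4R)$ this gives (b) by induction on $k'$.

To prove (c), use (a) and Lemma \ref{L2} to find $h^i$ that equals $1$ at $g_{a_i}$, vanishes at the other elements indexed by $Y\cup Q_R$, and has $\|h^i\|\le V_1$. Replace the listed functional $h$ by $h-\sum_{i>k}h(d_i)h^i$. The new functional annihilates every $d_i$ and has the same values on $U$. The correction has norm at most $R\eta V_1$, which is less than $\min(1,\theta_1-\theta_0)$ for small $\eta$.
\end{proof}

Let $K\ge1$, $0<\theta\le\theta_0/(1+\theta_0)$, $A:=1/\theta$ and $\tau:=\tau_K(\theta)$. We will prove, with a point of minimum in $\Sigma_{3K}$, that
\begin{equation}\label{goal}
N(3K,CA^q,t)\ge(A\tau)^p.
\end{equation}
The idea is as follows. A nearly extremal sequence in (\ref{nsp}) gives a sparse element that can be approximated by elements outside its support. We make the algorithm select those elements, together with the auxiliary ones, so that it never selects an index from $T$.

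{\it Step 1. The extremal sequence.} Put
$$
S_j:=2^{j+1}K,\qquad k_j:=S_j-S_0.
$$
If $\tau<\infty$, let $J\ge0$ be the least integer with $S_J\ge(A\tau)^p$. By (\ref{triv}) we have $S_J\le C(A\tau)^p$. Choose $x$ and $T\subset Y:=\supp x$, $|T|\le K$, such that
$$
1=\|x_T\|_1>\theta\|x_{T^c}\|_1+\frac\tau2\,\delta,\qquad\delta:=\|\Psi x\|.
$$
If $\tau=\infty$, take $J$ arbitrarily large and use $S_J^{1/p}$ in place of $\tau/2$. By (\ref{G2}) in the first case and (\ref{G1}) in the second, we have for $U\supset T$, $|U|\le20S_J$,
\begin{equation}\label{ext}
\|x_{T^c}\|_1\le A,\qquad\delta\le CAS_J^{-1/p},\qquad\Gamma(T,U)\delta\le C.
\end{equation}
Apply Lemma \ref{L5} to $Y$ with $R:=k_{J+3}$.

{\it Step 2. Approximation from outside the support.} Call a finite index set $B$ {\it closed} if
$$
\Gamma(I,B\cup I)\le V_1|I|^{1/p}\qquad\text{for all }I\subset Y\setminus B.
$$
Any finite $B$ can be made closed by adding at most $|B|/20$ indices from $Y$. Indeed, adjoin violating sets $I$ as long as they exist. If $s$ indices have been added, then Lemma \ref{L1} and (\ref{G1}) give $V_1^ps\le L^{p-1}V^p(|B|+s)$, that is, $20s\le|B|$. We call the resulting set a closure of $B$.

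Let $B_0$ be a closure of $T\cup Q_{k_1}$, and put $\bar T:=B_0\cap Y$. Then $|\bar T|\le2K=S_0$. Define
$$
f:=\Psi x_{\bar T},\qquad f':=-\Psi x_{Y\setminus\bar T},\qquad\text{so that}\quad f-f'=\Psi x.
$$
For $j=0,\dots,J+1$ we define $z_j\in X$, a set $B_{j+1}$ and $w_j\in X^*$ with $\|w_j\|_\D\le C$, in this order. By (\ref{Mau}) and $p\ge2$ there is a combination $z_j$ of at most $S_j/2$ elements indexed by $Y\setminus\bar T$ such that
\begin{equation}\label{zj}
\|z_j-f'\|+\sum_{l<j}S_l^{-1/p}|w_l(z_j-f')|\le CAS_j^{-1/p}.
\end{equation}
Let $B_{j+1}$ be a closure of the union of $B_j$, $Q_{k_{j+2}}$ and the indices used in $z_j$. Let $w_j$ be given by Lemma \ref{L5}(c) with $I=T$, $U=B_{j+1}$ and $\epsilon_i=\sign x_i$. Put
$$
P_j:=(B_{j+1}\setminus B_j)\cap Y.
$$

If $|B_j\cap Y|\le S_j$, then the set being closed has at most $10S_j$ elements, so $|P_j|\le S_j$ and $|B_{j+1}\cap Y|\le S_{j+1}$. By induction $|P_j|\le S_j$ and $|B_j|\le5S_j$ for all $j$. From (\ref{G1}) and (\ref{ext}) we get
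\begin{equation}\label{wj}
w_j(f)=1,\qquad\|w_j\|\le CS_j^{1/p},\qquad\|w_j\|\delta\le C.
\end{equation}
The indices used in $z_j$ lie in $P_0\cup\dots\cup P_j$. Hence $w_l(z_j)=0$ for $l\ge j$.

Define
$$
\xi_{l,j}:=\big(\tfrac12-w_l(z_j)\big)_+,\qquad\zeta_{l,j}:=\xi_{l,j}+\xi_{l+1,j}+\|f-z_j\|.
$$
We claim that for $j\le J$
\begin{equation}\label{zeta}
\|f-z_j\|+\sum_{l\le j}S_l^{-1/p}\zeta_{l,j}\le CAS_j^{-1/p}.
\end{equation}
The bound for $\|f-z_j\|$ follows from (\ref{ext}) and (\ref{zj}). For $l=j,j+1$ we have $\xi_{l,j}=1/2$, and these terms contribute at most $CS_j^{-1/p}$. For $l<j$
$$
\xi_{l,j}\le|w_l(z_j-f')|+\big(|w_l(\Psi x)|-\tfrac12\big)_+.
$$
The first term is controlled by (\ref{zj}). By (\ref{wj}) the second is at most $C$, and it vanishes unless $S_l^{-1/p}\le C\delta$. So its total contribution is at most $C\delta$. This proves (\ref{zeta}).

{\it Step 3. The order of selection.} Since $B_j$ is closed, Lemma \ref{L1} shows that every nonempty $I\subset P_j$ contains an index $i$ with $\Gamma(\{i\},B_j\cup I)\le L^{1/q}V_1$. Starting with $I=P_j$, we place such an index last, remove it, and repeat. This orders $P_j$ so that
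\begin{equation}\label{ord}
\Gamma(\{i\},U_i)\le C,\qquad U_i:=B_j\cup\{i\text{ and its predecessors in }P_j\}.
\end{equation}

The selections are grouped in $\bar k:=k_{J+1}$ rounds. Let $k_j\le k<k_{j+1}$ and $j\le J$. Round $k+1$ consists of $\pm g_i$ for the next unused $i\in P_j$ (if there is one), then $-g_{b_{k+1}}$, and then $g_{a_{k+1}}$. The sign of $g_i$ is fixed below. As $|P_j|\le k_{j+1}-k_j$, these rounds exhaust $P_j$. We obtain a sequence $\ff_1,\dots,\ff_{m+1}$ with $m\ge2\bar k-1\ge S_J$.

To each $n\le m$ we attach three numbers. The number of rounds completed by $\ff_1,\dots,\ff_n$ is $k$. The number of selections made after these rounds is $r\in\{0,1,2\}$. The number $j$ is defined by $k_j\le k<k_{j+1}$. The corresponding numbers for $n'$ are $k'$, $r'$, $j'$. Put $s_k:=S_0+k$, so that $S_j\le s_k<2S_j$.

For each $n\le m$ there is $h_n\in X^*$ such that
\begin{equation}\label{hn}
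\begin{gathered}
h_n(\ff_{n+1})=1,\qquad|h_n(g)|\le\theta_1\ \text{ for }g\in\D\setminus\{\pm\ff_{n+1}\},\qquad\|h_n\|\le C,\\
h_n(f)=0,\qquad h_n(z_0)\le0,\qquad h_n(d_i)\ge0\ \text{ for all }i,
\end{gathered}
\end{equation}
and such that $h_n$ vanishes on $\Phi_n$ and on the other elements of round $k+1$. Indeed, if $\ff_{n+1}=\pm g_i$ with $i\in P_j$, we use Lemma \ref{L5}(c) and (\ref{ord}), and we choose the common sign of $\ff_{n+1}$ and $h_n$ so that $h_n(z_0)\le0$. For the other selections we use Lemma \ref{L5}(a) and Lemma \ref{L2} with $U=Y\cup Q_R$.

{\it Step 4. Slowly varying functionals.} Let $W$ run over the powers of two with $1\le W\le\bar k$. For $0\le\nu<2\bar k$, Lemma \ref{L5}(a) and Lemma \ref{L2} give a functional $h_{\nu,W}$ that equals $1$ at $g_{a_i}$ for $\nu<i\le\nu+W$ and vanishes at the other elements indexed by $Y\cup Q_R$. Here we use $3\bar k\le R$. We have $\|h_{\nu,W}\|\le V_1W^{1/p}$ and $\|h_{\nu,W}\|_\D\le C$. For $k_j\le k<k_{j+1}$, $j\le J$, define
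\begin{gather*}
H_{k,W}:=\frac1W\sum_{\nu=k}^{k+W-1}h_{\nu,W},\qquad\omega_{k,W}:=W^{1/4}(s_k+W)^{3/4-q},\\
v_k:=\sum_W\omega_{k,W}H_{k,W},\qquad
u_k:=s_k^{1-q}\Big(\frac{k_{j+1}-k}{S_j}\,w_j+\frac{k-k_j}{S_j}\,w_{j+1}\Big).
\end{gather*}
The exponents $1-q$ and $1-q+1/p$ are negative. Summing separately over $W\le s_k$ and $W>s_k$ we get
$$
\sum_W\omega_{k,W}\le Cs_k^{1-q},\qquad\sum_W\omega_{k,W}W^{1/p}\le Cs_k^{1-q+1/p}.
$$
Therefore
\begin{equation}\label{uv1}
\|u_k+v_k\|_\D\le C_0s_k^{1-q},\qquad\|u_k\|+\|v_k\|\le Cs_k^{1-q+1/p}.
\end{equation}

For $k\le k'<\bar k$ put $\ell:=\min(k'-k,s_k)$. Then
\begin{equation}\label{uv2}
\|u_k-u_{k'}\|+\|v_k-v_{k'}\|\le Cs_k^{1-q}\ell^{1/p}.
\end{equation}
If $k'-k>s_k$, this follows from (\ref{uv1}). Otherwise it follows from the two sums above, from $\ell/s_k\le(\ell/s_k)^{1/p}$, and from the estimates
\begin{gather*}
\|u_{k+1}-u_k\|\le Cs_k^{1/p-q},\qquad|\omega_{k,W}-\omega_{k',W}|\le2\omega_{k,W}\ell/s_k,\\
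\|H_{k,W}-H_{k',W}\|\le2V_1W^{1/p}\min(1,\ell/W)\le2V_1\ell^{1/p}.
\end{gather*}

We pair the functionals $v_k$ with the elements
$$
Z_k:=s_k^{-3/4}\sum_{i=1}^k(k-i+1)^{-1/4}d_i.
$$
Summation by parts and Lemma \ref{L5}(b) give
\begin{equation}\label{Z1}
\|Z_k\|\le Cs_k^{-3/4}k^{1/q-1/4}\le Cs_k^{-1/p}.
\end{equation}
All the numbers $H_{k,W}(d_i)$ are nonnegative, so $v_k(Z_{k'})\ge0$ for all $k$, $k'$. Moreover,
\begin{equation}\label{Z2}
v_k(Z_{k'})\ge c\,\ell s_k^{1-q}/s_{k'},\qquad k<k'.
\end{equation}
To see this take the largest $W$ with $2W-1\le\ell$. Then $\ell/4\le W\le s_k$, so $\omega_{k,W}\ge c\ell^{1/4}s_k^{3/4-q}$. The numbers $H_{k,W}(d_i)$ add up to $W$ and vanish unless $k<i\le k'$. Since $(k'-k)s_k\le\ell s_{k'}$, each such $d_i$ enters $Z_{k'}$ with a coefficient of at least
$$
s_{k'}^{-3/4}(k'-k)^{-1/4}\ge(s_k/\ell)^{1/4}/s_{k'}.
$$
Multiplying these bounds we get (\ref{Z2}).

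{\it Step 5. The run.} Choose a constant $M\ge1$ with $M-C_0\ge t(M\theta_1+C_0)$. This is possible because $t\theta_1<1$. Let $M'$ be a large constant, specified below. Put $\Xi_0=\Xi_1:=0$ and
$$
\Xi_{i+2}:=z_i-z_0+M'\sum_{l\le i}\zeta_{l,i}Z_{k_{l+2}},\qquad0\le i\le J-2.
$$
Define $f_0:=f-z_0\in\Sigma_{3K}$ and, for $n\le m$,
\begin{gather*}
F_n:=u_k+v_k+Ms_k^{1-q}h_n,\qquad e_n:=\tfrac14(s_k+r/3)^{1-q},\\
G_n:=\Xi_j+M'Z_k+s_k^{-1}\sum_{n-r<\nu\le n}\ff_\nu.
\end{gather*}
By construction $G_n\in\Phi_n$ and $F_n$ vanishes on $\Phi_n$. We check the four conditions of Lemma \ref{L4}.

Condition (\ref{I0}) follows from (\ref{hn}), (\ref{uv1}) and the choice of $M$. For $n<n'\le m$
\begin{equation}\label{en}
c\,s_k^{-q}\max(\ell,1)\le e_n-e_{n'}\le Cs_k^{-q}\max(\ell,1).
\end{equation}
As $(1-q)p=-q$, we obtain (\ref{I1}) with $\mu_1=C$ from (\ref{hn}) and (\ref{uv2}). For $n'=m+1$ we use (\ref{uv1}) in place of (\ref{uv2}). By (\ref{zeta}) and (\ref{Z1}) we have $\|G_n-f_0\|\le CM'As_k^{-1/p}$. As $q/p=q-1$, this is (\ref{I2}) with $\mu_2=C(M'A)^q$.

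It remains to prove (\ref{I3}). For $n'=m+1$ we have by (\ref{wj}) and (\ref{hn})
$$
F_n(f_0)=s_k^{1-q}\big(1-Mh_n(z_0)\big)\ge s_k^{1-q}\ge2e_n.
$$
Let $n<n'\le m$ and $k'=k$. Then $G_{n'}-G_n=s_k^{-1}(\ff_{n+1}+\dots+\ff_{n'})$. None of these elements is $g_{a_{k+1}}$, so $u_k$ and $v_k$ vanish on them. Thus $F_n(G_{n'})=Ms_k^{-q}\ge2(e_n-e_{n'})$.

Now let $k'>k$. Since $u_k(d_i)=0$ and $h_n(d_i)\ge0$, we have $F_n(Z_\nu)\ge v_k(Z_\nu)\ge0$ for all $\nu$. Also $\|F_n\|_\D\le Cs_k^{1-q}$. So for $M'$ large (\ref{Z2}) gives
\begin{equation}\label{loc}
F_n(G_{n'}-\Xi_{j'})\ge(cM'\ell-C)s_k^{1-q}/s_{k'}\ge\tfrac c2M'\ell s_k^{1-q}/s_{k'}.
\end{equation}

Suppose that $j'\le j+1$. Then $s_{k'}\le4s_k$. If $j'\ge2$, both $z_{j'-2}$ and $z_0$ belong to $\Phi_n$. Hence $F_n(\Xi_{j'})\ge0$, and (\ref{I3}) follows from (\ref{loc}) and (\ref{en}) for $M'$ large.

Suppose finally that $i:=j'-2\ge j$. The functional $v_k$ vanishes on $z_i$ and $z_0$, and
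$$
u_k(z_i-z_0)\ge s_k^{1-q}\big(\tfrac12-\xi_{j,i}-\xi_{j+1,i}\big),\qquad
h_n(z_i-z_0)\ge h_n(z_i-f)\ge-C\|f-z_i\|.
$$
Further, $k_{j+2}-k\ge s_k$ and $s_{k_{j+2}}\le4s_k$, so (\ref{Z2}) gives $F_n(Z_{k_{j+2}})\ge cs_k^{1-q}$. Therefore for $M'$ large
$$
F_n(\Xi_{j'})\ge s_k^{1-q}\big(\tfrac12-C\zeta_{j,i}+cM'\zeta_{j,i}\big)\ge\tfrac12s_k^{1-q}\ge2e_n.
$$
Together with (\ref{loc}) this proves (\ref{I3}).

All the requirements on $M'$ involve only $q$, $L$, $\theta_0$, $V$, $t$. Lemma \ref{L4} now gives a function in $\E(CA^q)$ and a run of $m\ge S_J$ iterations that does not reach $f_0\in\Sigma_{3K}$. This proves (\ref{goal}).

To deduce (\ref{low}), let $K\ge3$ and $K':=\lfloor K/3\rfloor$, so that $3K'\le K\le5K'$. Split a set of at most $K$ indices into five sets of at most $K'$ indices and add the corresponding inequalities (\ref{nsp}). This gives $\tau_K(10\theta)\le10\tau_{K'}(\theta)$ for $\theta\le1/10$. Now apply (\ref{goal}) with $K'$ and with $\theta=(C/\kappa)^{1/q}$, which is admissible for large $\kappa$. Theorem \ref{T1} is proved. \hfill$\Box$

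\medskip

We need one more lower bound, which does not assume (\ref{N}). For a nonempty finite $T$ put
$$
\Gamma_0(T):=\max\{\|y\|_1:\supp y\subset T,\ \|\Psi y\|\le1\}.
$$

\begin{Lemma}\label{L6} Let $\D$ be linearly independent and contain a weakly null sequence. Let $A\ge1$ and $m:=\lfloor(A\Gamma_0(T))^p\rfloor$. There are a finite $\D'\subset\D$ containing $\{g_i\}_{i\in T}$ and a function $E\in\E(CA^q)$ on $\sp\D'$, with $f_0\in\sp\{g_i\}_{i\in T}$, such that a run of the WCGA(co) with $t=1$ and dictionary $\D'$ has $G_m\ne f_0$. Here $C=C(q,L)$. If $\D$ is an unconditional basis, the same holds on $X$ with dictionary $\D$, and $C$ depends also on the unconditional constant.
\end{Lemma}
\begin{proof} We use the Brunel--Sucheston theorem (see \cite{BL}). A normalized weakly null sequence has a subsequence $(\chi_\nu)$ such that
$$
\Big\|u+\sum_{i\le n}c_i\be_i\Big\|_*:=\lim_{\nu_1<\dots<\nu_n,\ \nu_1\to\infty}\Big\|u+\sum_{i\le n}c_i\chi_{\nu_i}\Big\|,\qquad u\in X,
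$$
exists and defines a norm on $X\oplus c_{00}$. This norm is invariant under spreading of the indices $i$, and it does not increase when some of the $c_i$ are replaced by zeros.

Put $\phi(n):=\|\be_1+\dots+\be_n\|_*$. A cyclic shift of $c_1,\dots,c_n$ at most doubles the norm of $\sum c_i\be_i$. Adding all $n$ shifts we get
$$
\phi(n)\Big|\sum_{i\le n}c_i\Big|\le2n\Big\|\sum_{i\le n}c_i\be_i\Big\|_*.
$$
Unconditionality and (\ref{type}), applied to blocks of length $n$, give $\phi(m)\le C(m/n)^{1/q}\phi(n)$ for $n\le m$.

Take $\ff_1,\dots,\ff_m$ so far along the subsequence that on the span $X'$ of $\D':=\{g_i\}_{i\in T}\cup\{\ff_i\}_{i\le m}$ the norm is within a factor $2$ of $\|\cdot\|_*$. Let $\ff_i^*$ be the coordinate functionals on $X'$. By the preceding estimates, for nonempty $I$
\begin{equation}\label{spr}
\frac{\phi(m)}m\Big\|\sum_{i\in I}\ff_i^*\Big\|\le C\frac{\phi(m)|I|}{m\,\phi(|I|)}\le C\Big(\frac{|I|}m\Big)^{1/p}.
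\end{equation}

Choose $f_0=\Psi x$ with $\supp x\subset T$, $\|f_0\|=A$ and $\|x\|_1=A\Gamma_0(T)$. Define $w$ on $X'$ by $w(g_i)=\sign x_i/\|x\|_1$ for $i\in T$ and $w(\ff_i)=0$. Then $w(f_0)=1$, $\|w\|\le C$ and $|w(g_i)|\le m^{-1/p}$. With $\ff_{m+1}^*:=0$ put, for $0\le n\le m$,
$$
F_n:=w+\frac{\phi(m)}m\sum_{i>n}\ff_i^*+\frac{\ff_{n+1}^*}{m^{1/p}},\qquad
G_n:=\frac1{\phi(m)}\sum_{i\le n}\ff_i,\qquad e_n:=\frac12-\frac n{4m}.
$$
For $n<m$ the maximum of $|F_n|$ on $\D'$ is attained at $\ff_{n+1}$, which is (\ref{I0}). Condition (\ref{I1}) with $\mu_1=C$ follows from (\ref{spr}), and (\ref{I2}) holds with $\mu_2=CA^q$. Finally, $F_n(G_{n'})\ge(n'-n)/m$ for $n<n'\le m$ and $F_n(f_0)=1$, which gives (\ref{I3}). Apply Lemma \ref{L4} in $X'$. For an unconditional basis compose the $F_n$ with the coordinate projection onto $X'$ and apply Lemma \ref{L4} in $X$.
\end{proof}

{\it Proof of Theorem \ref{T2}.} Assume (i). Then (\ref{N}) and {\bf A1} hold. The bound (\ref{up}), which is valid for all subsystems, gives (ii) and (iv).

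Assume (ii), and let $m=C_1K\ge N(K,\kappa,t)$. By {\bf E2}, (\ref{Leb}) and {\bf E1} we have $\|G_m-f_0\|^q\le4\kappa\|\Psi x-f_0\|^q$. Applying {\bf A1} to $\hat x-x$ we get (iii).

Assume (iii). For $E=\|\cdot\|^q$ we have $f_0=G_m=0$, and (iii) becomes {\bf A1}. So (\ref{N}) holds with some $\theta_0$. Fix $t<\min(1,1/\theta_0)$. By (iii) every $f_0\in\Sigma_K$ is reached in $C_1K$ iterations. The lower bound of Theorem \ref{T1} then gives $\sup_KK^{-1/p}\tau_K(C\kappa^{-1/q})<\infty$ for all large $\kappa$. This is (i).

Assume (iv). Lemma \ref{L6} with $A=1$ shows that $\Gamma_0(T)^p\le C_1|T|$ for all $T$, which is {\bf A1}. Hence (ii) holds. \hfill$\Box$

\medskip

{\it Proof of Corollary \ref{C1}.} As $\theta$ decreases to $0$, $\tau_K(\theta)$ increases to $\tau_K(0)$. So (a) follows from (\ref{up}) and from (\ref{low}) with $\kappa\to\infty$.

For the upper bound in (b) apply Lemma \ref{L3} with $\theta_0=0$, in which case $\Gamma(T,U)\le\tau_K(0)$. For the lower bound note that the basis is weakly null because $X$ is reflexive, and that $\tau_K(0)\le C\sup_{|T|\le K}\Gamma_0(T)$ by unconditionality. Then apply Lemma \ref{L6}. \hfill$\Box$

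\medskip

It remains to compute $\tau_K$ in the two examples. In Example 1 the coordinates of $\Psi y$ are $y_i+c_\alpha i^{-\alpha}y_0$. Let $|T|\le K\le S$. Summing over $T$, and over $S$ indices from $[1,2S]\setminus T$, we get
$$
\|y_T\|_1\le K^{1/2}\|\Psi y\|+CK^{1-\alpha}|y_0|,\qquad
cS^{1-\alpha}|y_0|\le\|y_{T^c}\|_1+S^{1/2}\|\Psi y\|.
$$
Hence $\tau_K(C(K/S)^{1-\alpha})\le CK^{1-\alpha}S^{\alpha-1/2}$. The sequence with $y_0=1$ and $y_i=-c_\alpha i^{-\alpha}$ for $1\le i\le S$, tested on $T=\{1,\dots,K\}$, gives $\tau_K(c(K/S)^{1-\alpha})\ge cK^{1-\alpha}S^{\alpha-1/2}$. Thus for small $\theta$
$$
\tau_K(\theta)^2\asymp K\theta^{-(2\alpha-1)/(1-\alpha)}.
$$

In Example 2 we have $\|y_{T\setminus\{0\}}\|_1\le2K^{1/2}\|\Psi y\|$ and $|y_0|\le\|\Psi y\|+\eta\sum_{i\ge1}|y_i|$. So $\tau_K(\eta)\le4K^{1/2}$. The sequences with $y_0=1$ and $y_1=\dots=y_S=-1/(\eta S)$, $S\to\infty$, show that $\tau_1(\theta)=\infty$ for $\theta<\eta$. In both examples the stated bounds follow from Theorem \ref{T1} with $\theta_0=1/2$.

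\end{document}
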